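\documentclass[onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,stmaryrd}

\newcommand{\dl}{\llbracket}
\newcommand{\dr}{\rrbracket}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\PL}{\mathbb{P}^1(\mathbb{F}_q)}
\newcommand{\pp}{\mathtt{p}}
\newcommand{\spn}[1]{\langle #1\rangle}

\newtheorem{teorema}{Theorem}[section]
\newtheorem{lema}[teorema]{Lemma}
\newtheorem{prop}[teorema]{Proposition}
\newtheorem{cor}[teorema]{Corollary}

\begin{document}

\title{Optimal linear erasure codes of high or low rate beyond the Reed--Solomon length, over large fields of odd order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least error probability of an $[n,k]_q$-linear code over an erasure channel when $n>q+1$. Let $q$ be large and odd, and let $r=\min\{k,n-k\}\geq 3$ be at most $cq$ if $q$ is prime and at most $c\sqrt q$ otherwise, for a small absolute constant $c$. For $n=q+2$ we find the minimum exactly, at every erasure probability, and show that only Roth--Lempel codes or their duals attain it. For $n=q+1+t$, with $rt$ in the same range, the least possible proportion of $k$-sets of coordinates that are not information sets is $(1+O(rt/q))\,rt/(nq)$. If moreover $k=r\geq5$ and $6\leq t\leq 2\sqrt q-2$, no linear code is optimal at all erasure probabilities.
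\end{abstract}

\section{Introduction}

The error probability of a linear code over an erasure channel is determined by the spectra of the generalized weights introduced by Wei in \cite{wei}. Bounds that use part of this information were given by Didier \cite{did}, by Liva, Paolini and Chiani \cite{liva} and by Lemes and Firer \cite{LF}. Behind them lies the question of which $[n,k]_q$-code has the least error probability. An MDS code is optimal whenever one exists \cite{Fas}, so Reed--Solomon codes settle the question for $n\leq q+1$. When there is no MDS code but there are almost MDS (AMDS) codes, Lemes and Firer showed that for a sufficiently small erasure probability an optimal code is AMDS and has as few words of minimum weight as possible. This leaves open which code that is, how few those words can be, and what happens at other erasure probabilities.

A code is MDS when all its $k$-sets of coordinates are information sets. The theorems of Segre \cite{segre}, Voloch \cite{vol} and Ball \cite{ball} on the MDS conjecture (see the survey \cite{BL}) state that \emph{at least one} $k$-set fails when $n>q+1$. To estimate an error probability one must know \emph{how many} fail, and this number turns out to be exponentially large in $\min\{k,n-k\}$. The closest published counting results that we know concern sets of $q+2$ points in a plane, that is, $k=3$ (Blokhuis and Mazzocca \cite{BM}, Ball and Csajb\'ok \cite{BC}).

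In this work $q$ is large and odd and $r=\min\{k,n-k\}\geq3$. We put $h=q$ if $q$ is prime and $h=\sqrt q$ otherwise, and $c$ is a small absolute constant. We first prove a structure theorem (Theorem \ref{teoSTRUCT}). If $r\leq ch$, the length is within $ch$ of $q$, and a proportion $\beta/q$ of the $k$-sets fail, with $\beta\leq ch/q$, then the code or its dual is a generalized Reed--Solomon code with at most $2\beta n/r$ coordinates appended. From it we get bounds for the least error probability at length $n=q+1+t$, valid in a wide window of erasure probabilities around $1-k/n$ (Theorem \ref{teoBOUNDS}). They give the excess over the Singleton bound up to a factor $1+o(1)$ when $rt=o(h)$ and the erasure probability is well inside the window. For prime $q$ they give it up to a constant factor whenever $\max\{k,n-k\}\geq(1-c)q$.

In Section \ref{AMDS} we return to AMDS codes. For $n=q+2$ and $r\leq ch$ we find all the optimal codes. They belong to the family of Roth and Lempel \cite{RL}, or to its duals, and they do not depend on the erasure probability (Theorem \ref{teoEXACT}). A few coordinates later the situation is different. For $k\geq5$, $6\leq t\leq2\sqrt q-2$ and $kt\leq ch$, the excess of every AMDS code in the window is larger than the least one by a factor of order at least $h/(kt)$, and no code is optimal at all erasure probabilities (Corollary \ref{corCROSS}). We do not treat even $q$, nor the intermediate rates at lengths below $2q$, and we have not computed $c$.

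\section{Basic definitions and notation}

Throughout, $q$ is an odd prime power larger than a suitable absolute constant, $h$ is as above, and all codes are linear. The constants implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. We write $\dl n\dr=\{1,\ldots,n\}$, and \emph{rational} point means a point over $\F$.

\subsection{Error probability for ambiguity and decoding}

We follow the notation of \cite{LF}. A uniformly chosen word of an $[n,k]_q$-code $C$ is sent, and each coordinate is erased independently with probability $0<\pp<1$. For $R\subseteq\dl n\dr$, let $[\mathbf 0]_R$ be the subcode supported in $R$. The ambiguity probability ($\ast=\mathrm{amb}$) and the maximum likelihood decoding error probability ($\ast=\mathrm{dec}$) are
\begin{equation}\label{eqP}
P_\ast(C)=\sum_{R\subseteq\dl n\dr}\delta_{\ast,\dim[\mathbf 0]_R}\;\pp^{|R|}(1-\pp)^{n-|R|},
\qquad \delta_{\mathrm{dec},i}=1-q^{-i},\quad \delta_{\mathrm{amb},i}=\lceil 1-q^{-i}\rceil .
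\end{equation}
Every statement below holds for both meanings of $\ast$. One always has $\dim[\mathbf 0]_R\geq\max\{0,|R|-(n-k)\}$. Substituting this value in (\ref{eqP}) gives the \emph{Singleton bound} $P^S_\ast$, which depends only on $n,k,q,\pp$. The \emph{excess} of $C$ is
\[
\Delta_\ast(C)=P_\ast(C)-P^S_\ast\geq0 .
\]
A code is \emph{optimal at} $\pp$ if it minimizes $P_\ast$ among all $[n,k]_q$-codes. It is MDS if its minimum distance $d_1$ equals $n-k+1$, and AMDS if $d_1=n-k$. We put
\[
B=\binom nk\pp^{n-k}(1-\pp)^k,\qquad
\omega=\frac{(n-k)(1-\pp)}{k\,\pp},\qquad
\sigma=\frac{\max\{\omega,\omega^{-1}\}}{q}.
\]
Thus $\sigma\geq1/q$, with equality at $\pp=1-k/n$. The window mentioned in the introduction is $\sigma\leq1/2$.

\subsection{Information sets}

Let $M$ be a list of $n\geq r$ vectors in an $r$-dimensional space over $\F$, zero and repeated vectors being allowed. Subsets of $M$ are understood as sets of indices. We define
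\[
\beta(M)=q\cdot\Pr[\text{a uniformly chosen $r$-subset of $M$ is linearly dependent}].
\]
For a code, $\beta(C)$ is this number for the columns of a generator matrix. So $\beta(C)/q$ is the proportion of $k$-sets that are not information sets. For an AMDS code, $\binom nk\beta(C)/q$ is the entry $A^1_{n-k}$ of the spectra-matrix of \cite{LF}, the number of words of minimum weight up to scalars.

If $S\subseteq M$ is independent, $M/S$ is the list of the images of the other vectors in the quotient by the span of $S$. If $S$ is dependent we set $\beta(M/S)=q$.

\begin{prop}\label{propBASIC}
Let $C$ be an $[n,k]_q$-code and let $M$ be a list in dimension $r$. Then:
\begin{enumerate}
\item[(i)] $\beta(C)=\beta(C^\perp)$;
\item[(ii)] for $j<r$, the average of $\beta(M/S)$ over the $j$-subsets $S$ of $M$ is $\beta(M)$;
\item[(iii)] $\Delta_\ast(C)\geq\delta_{\ast,1}\,\beta(C)B/q$. Equality holds if $C$ or $C^\perp$ has a generator matrix, with $r$ rows, in which any $r-1$ columns are independent and any $r+1$ columns have rank $r$.
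\end{enumerate}
\end{prop}

\begin{IEEEproof}
The information sets of $C^\perp$ are the complements of those of $C$, which gives (i). For (ii), choose an $r$-subset by first choosing $j$ of its elements. For (iii), compare (\ref{eqP}) with $P^S_\ast$ term by term and keep the terms with $|R|=n-k$. Under the extra hypothesis the other terms cancel, and $\dim[\mathbf 0]_R\leq1$ when $|R|=n-k$.
\end{IEEEproof}

\subsection{Normal rational curves}

Identify $\F^r$ with the dual of the space of binary forms of degree $r-1$. Evaluation at $z\in\PL$ is the vector
\[
\nu(z)=(1,z,\ldots,z^{r-1}),\qquad \nu(\infty)=(0,\ldots,0,1).
\]
Up to a change of coordinates, these points form a \emph{normal rational curve}, which is a nonsingular conic when $r=3$. A matrix whose columns represent distinct points of such a curve generates a generalized Reed--Solomon code.

For an effective divisor $D$ of degree at most $r$ on the projective line, let $\spn D$ be the annihilator of the forms that vanish on $D$. It has dimension $\deg D$. Counting dimensions gives, also over $\overline{\mathbb F}_q$,
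\begin{equation}\label{eqGCD}
\spn D\cap\spn{D'}=\spn{\gcd(D,D')}\qquad\text{if }\deg\operatorname{lcm}(D,D')\leq r .
\end{equation}
We identify a set of points with their sum. The quotient $\F^r/\spn D$ is the dual of the space of forms of degree $r-1-\deg D$. It carries a normal rational curve whose point $\nu(z)$ is the image of $\spn{D+z}$.

A vector is \emph{outer} if it is not a multiple of any $\nu(z)$. An outer vector is \emph{tangent} if it lies in $\spn{2z}$ for some $z\in\PL$. For $r=3$, an outer vector lies on $(q-1)/2$ lines joining two rational points of the conic if it is tangent, and on $(q+1)/2$ such lines otherwise. In both cases at most $(q+3)/2$ lines through it contain a rational point of the conic.

If a list of $n$ vectors represents exactly $a$ distinct points of a normal rational curve, we choose one representative for each point and call the other $s=n-a$ vectors \emph{extra}.

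\subsection{Plane curves}

We use B\'ezout's theorem and the following known facts.
\begin{itemize}
\item[(C1)] The multiplicities $\mu_P$ of the points of a reduced plane curve of degree $\gamma$ satisfy $\sum_P\mu_P(\mu_P-1)\leq\gamma(\gamma-1)$.
\item[(C2)] An absolutely irreducible plane curve of degree $\gamma$ has at most $\gamma^2$ rational points if it is not defined over $\F$. Otherwise it has at most $q+1+\gamma^2\sqrt q$ nonsingular rational points (Hasse--Weil).
\item[(C3)] If $q$ is prime and $3\leq\gamma<q/2$, the last bound may be replaced by $\frac25\gamma q+3\gamma^2$. This is the St\"ohr--Voloch bound \cite[Theorem 2.13]{SV} for the linear system of conics, as used in \cite{vol}.
\item[(C4)] Consider an absolutely irreducible plane curve of degree $\gamma\geq2$ in characteristic greater than $\gamma$. For each branch, let $j_1$ be its multiplicity and $j_2>j_1$ its intersection number with its tangent line. Then $\sum(j_1+j_2-3)\leq3\gamma^2$, the sum being over all branches. This follows from the degree of the ramification divisor of the system of lines \cite[Section 1]{SV}.
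\end{itemize}

\section{Information sets and the structure of a code}

In this section we show that a list with small $\beta$ has few extra vectors with respect to some normal rational curve. We begin with the opposite direction: each extra vector creates many dependent sets.

Let $3\leq r\leq q/100$ and $j=r-3$, and let $A\subseteq\PL$ have $a\geq0.9q$ elements. For $v\in\F^r$, let $\pi(v)$ be the probability that $v\in\spn T$ for a uniformly chosen $(r-1)$-subset $T$ of $A$. Draw $z_1,\ldots,z_j$ from $A$ without replacement, put $S_i=\{z_1,\ldots,z_i\}$, and let $v_i$ be the image of $v$ in $\F^r/\spn{S_i}$, with $v_0=v$. We say that $v_i$ is \emph{dead} if it is a nonzero multiple of $\nu(w)$ for some $w\notin A\setminus S_i$. Let $\theta(v)$ be the probability that one of $v_0,\ldots,v_j$ is dead.

\begin{lema}\label{lemaONE}
If $i<j$ and $v_i$ is not dead, at most one choice of $z_{i+1}$ makes $v_{i+1}$ dead. If $v_0$ is not dead, then $\theta(v)\leq j/a$ and
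\begin{equation}\label{eqPI}
\pi(v)\geq(1-\theta(v))\,\frac{2(a-j)-q-3}{(a-j)(a-j-1)} .
\end{equation}
\end{lema}

\begin{IEEEproof}
Suppose $v_i$ is a multiple, possibly zero, of $\nu(w)$ with $w\in A\setminus S_i$. Then $v_{i+1}$ is zero if $z_{i+1}=w$ and is a multiple of $\nu(w)$ otherwise, so it is not dead. Suppose now that $v_i$ is outer and $v_{i+1}$ is dead. Then $v_i\in\spn D$, where $D=z_{i+1}+w$ and $w\notin A\setminus S_{i+1}$. Since $r-i\geq4$, equation (\ref{eqGCD}) shows that $v_i$ lies in $\spn D$ for only one $D$ of degree two. The only point of $D$ in $A\setminus S_i$ is $z_{i+1}$, so $z_{i+1}$ is determined. It follows that
\[
1-\theta(v)\geq\prod_{i<j}\Bigl(1-\frac1{a-i}\Bigr)=1-\frac ja .
\]

Now complete $S_j$ to $T$ by a random pair $\{z,z'\}\subseteq A\setminus S_j$. Then $v\in\spn T$ if and only if $v_j\in\spn{z+z'}$. If $v_j$ is outer, this holds for at least $(q-1)/2$ disjoint pairs of $\PL$, and at most $q+1-(a-j)$ of them are not contained in $A\setminus S_j$. At least $a-j-(q+3)/2$ pairs remain. If $v_j$ is neither outer nor dead, there are at least $a-j-1$ pairs. Dividing by $\binom{a-j}2$ gives (\ref{eqPI}).
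\end{IEEEproof}

\begin{cor}\label{corEXTRA}
Let $3\leq r\leq q/100$. Suppose a list $M$ of $n$ vectors in $\F^r$ represents $a\geq0.9q$ points of a normal rational curve and has $s$ extra vectors, with $y:=sr/n\leq0.4$. Then
\[
\beta(M)\geq \frac y2\qquad\text{and}\qquad\beta(M)\geq y(1-y)\Bigl(1-O\Bigl(\frac{r+q+1-a}{q}\Bigr)\Bigr).
\]
\end{cor}

\begin{IEEEproof}
Let $A$ be the set of parameters of the points represented, so that no extra vector is dead. A random $r$-subset contains exactly one extra vector with probability $y\binom{n-s}{r-1}/\binom{n-1}{r-1}\geq y(1-y)$. If that vector is $v$, the subset is dependent with probability $\pi(v)$. By Lemma \ref{lemaONE}, $q\pi(v)$ is at least $0.95$ and at least $1-O((r+q+1-a)/q)$.
\end{IEEEproof}

The next proposition is the planar case, which starts our induction. Its proof follows the route taken for arcs by Segre \cite{segre} and Voloch \cite{vol}. Identity (\ref{eqSEGRE}) below is Segre's lemma of tangents, in the quotient form used in \cite{BC}. The interpolation by a quotient of two forms is in the spirit of Polishchuk and Spielman \cite{PS}.

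\begin{prop}\label{propPLANE}
There is an absolute constant $0<\varepsilon\leq10^{-3}$ such that every list $M$ of $n$ vectors in $\F^3$ with $|n-q|\leq\varepsilon h$ and $\beta(M)\leq\varepsilon h/q$ represents at least $0.99q$ distinct points of a nonsingular conic.
\end{prop}

\begin{IEEEproof}
Put $\eta=\sqrt\varepsilon$ and $e=\lceil\eta h\rceil$. The implied constants do not depend on $\varepsilon$, which we take small enough, and $q$ is large in terms of $\varepsilon$.

There are at most $\varepsilon hq/5$ dependent triples. A vector that is zero or proportional to another one lies in at least $n-2$ of them. So, after deleting at most $\varepsilon h$ vectors, we have $n_0$ distinct points with $|n_0-q|\leq2\varepsilon h$. We regard them as a set $\mathcal L$ of lines of the dual plane, each with a fixed linear form $L$ over $\F$, and we work over $\overline{\mathbb F}_q$. If $m(P)$ is the number of lines of $\mathcal L$ through $P$, then
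\begin{equation}\label{eqTRIPLES}
\sum_P\binom{m(P)}3\leq\varepsilon hq .
\end{equation}
A point with $m(P)=2$ is called a \emph{node}.

\emph{Step 1: a function on each line.} Let $X^{(q)}$ be the coordinatewise $q$-th power of $X$. For $X$ on $L$, define $\Phi_L(X)$ by the identity $\det(X,X^{(q)},Y)=\Phi_L(X)L(Y)$ in $Y$. Then $\Phi_L$ is a form of degree $q+1$ on $L$ with a simple zero at each rational point. On $L$ put
\[
g_L=\frac{1}{\Phi_L}\prod_{L'\in\mathcal L\setminus\{L\}}L' .
\]
This function is homogeneous of degree $\tau=n_0-q-2$, where $|\tau|\leq e$. It has order $m(P)-2$ at each rational point $P$ of $L$, and no other zeros or poles.

Let $P\in\F^3$ represent a node $L\cap L'$. Complete it to a basis of $\F^3$ by $U$ on $L$ and $U'$ on $L'$. For $X=P+\xi U$ we have $L'(X)=\xi L'(U)$ and $\Phi_L(X)=(\xi^q-\xi)\det(P,U,U')/L(U')$. So the value of $L'/\Phi_L$ at $P$ is $-L'(U)L(U')/\det(P,U,U')$. This changes sign when the two lines are exchanged, hence
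\begin{equation}\label{eqSEGRE}
g_L(P)=-g_{L'}(P)\neq0 .
\end{equation}

Write $g_L=u_L/w_L$ with coprime forms. By (\ref{eqTRIPLES}),
\[
\sum_L\deg u_L=\sum_{m(P)\geq3}m(P)(m(P)-2)\leq3\varepsilon hq .
\]
We \emph{discard} the at most $3\eta q$ lines with $\deg u_L>e$ and \emph{retain} the others. The numbers $m(P)$ and the functions $g_L$ still refer to all of $\mathcal L$. Since $m-1\leq2(m-2)$ for $m\geq3$, a retained line meets all but at most $2e$ of the other lines in nodes.

\emph{Step 2: interpolation.} We look for ternary forms $F,G$, of degrees $40e+\tau$ and $40e-\tau$, such that the binary form $w_L^2F-u_L^2G$ is zero on every retained line $L$. This binary form has degree at most $43e$. Impose the conditions one line at a time. If they hold on the first $i-1$ lines, then by (\ref{eqSEGRE}) the form on the $i$-th line already vanishes at $i-1-2e$ or more nodes. So the $i$-th line adds at most $\max\{0,45e+2-i\}$ linear conditions. The total is at most $(47e)^2/2$, while there are at least $(39e)^2$ unknowns. Hence there is a solution $(F,G)\neq(0,0)$.

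Neither form is zero, since the other one would then vanish on more lines than its degree. Discard also the at most $80e$ lines that divide $FG$, and then divide $F$ and $G$ by their greatest common divisor. Now $F$ and $G$ are coprime, $\deg FG\leq80e$, and
\begin{equation}\label{eqFG}
F/G=g_L^2\quad\text{on every retained line }L .
\end{equation}
In all, $O(\eta q)$ lines are discarded and $n_1\geq(1-O(\eta))q$ are retained.

\emph{Step 3: $FG$ is not a square.} Otherwise $F=F_0^2$ and $G=G_0^2$, and $g_L=\pm F_0/G_0$ on each retained line. By (\ref{eqSEGRE}), and because $q$ is odd, both $F_0$ and $G_0$ vanish at every node of two retained lines with the same sign. There are at least $n_1(n_1-2)/4-n_1e>q^2/5$ such nodes, but only $O(e^2)$ common zeros. This is a contradiction.

Let $\Gamma$ be the product of the irreducible factors that have odd multiplicity in $FG$. It is a reduced curve of degree $\gamma$, with $1\leq\gamma\leq80e$. By (\ref{eqFG}), all the intersection numbers $I_P(\Gamma,L)$ with retained lines are even. In particular, the only retained line that can pass through a nonsingular point of $\Gamma$ is the tangent. We now estimate the terms of
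\begin{equation}\label{eqBEZ}
\gamma n_1=\sum_{L\text{ retained}}\ \sum_{P}I_P(\Gamma,L).
\end{equation}

\emph{Step 4: special points.} Call $P\in\Gamma$ \emph{special} if it is singular on $\Gamma$ or is a common zero of $F$ and $G$. Each component of $\Gamma$ is coprime to $F$ or to $G$, so there are $O(e\gamma)$ common zeros on $\Gamma$. The contribution of $P$ to (\ref{eqBEZ}) is $\mu_P$ for each retained line through $P$, plus $j_2-j_1$ for each branch at $P$ whose tangent is a retained line.

By (C1), the singular points satisfy $\sum\mu_P^2\leq2\gamma^2$. By (\ref{eqTRIPLES}) they also satisfy $\sum m(P)^2\leq4\gamma^2+9\varepsilon hq=O(\eta^2q^2)$. The Cauchy--Schwarz inequality gives $\sum m(P)\mu_P=O(\eta\gamma q)$ for these points. At the nonsingular special points, the terms of the first kind add up to $O(e\gamma)$.

There are $O(e\gamma)$ branches at special points. Those on linear components give no term of the second kind, since a component is not a retained line. If $q$ is not prime, we use $j_2\leq\gamma$ and get a total of $O(e^2\gamma)=O(\eta^2\gamma q)$. If $q$ is prime, we use $j_2-j_1\leq1+(j_1+j_2-3)$ and (C4), and get $O(e\gamma+\gamma^2)$. In both cases the special points contribute $O(\eta\gamma q)$ to (\ref{eqBEZ}).

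\emph{Step 5: the other points.} Let $\mathcal P$ be the set of nonspecial points of $\Gamma$ that lie on a retained line. Let $P\in\mathcal P$ lie on the retained line $L$. Then $L$ is the tangent at $P$, so $P$ is on a nonlinear component, and the other $m(P)-1$ lines through $P$ are discarded. Exactly one of $F,G$ vanishes at $P$, so $g_L$ has a zero or a pole there. Hence $P$ is rational and
\[
I_P(\Gamma,L)\leq2|m(P)-2|\leq2+2(m(P)-1).
\]
A discarded line contains at most $\gamma$ points of $\mathcal P$. Therefore (\ref{eqBEZ}) gives $\gamma n_1\leq2|\mathcal P|+O(\eta\gamma q)$, and so $|\mathcal P|>0.45\gamma q$.

Thus some component, of degree $\gamma'\geq2$, contains more than $0.45\gamma'q$ points of $\mathcal P$. Since $\gamma'=O(\eta h)$, it is defined over $\F$ by (C2). If $\gamma'\geq3$, then (C2) or (C3) would allow only $(\frac25+O(\eta))\gamma'q$ such points. So it is a conic, and more than $0.9q$ of its tangents belong to $\mathcal L$. As $q$ is odd, the tangents are the points of a nonsingular conic in the original plane. Corollary \ref{corEXTRA} applies to this conic and shows that $M$ has at most $\beta(M)n$ extra vectors. Hence $M$ represents at least $0.99q$ of its points.
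\end{IEEEproof}

For arcs, one passes to higher dimensions by the projection theorem (see \cite[Theorem 24]{BL}). Here the exceptional points must not accumulate over as many as $cq$ projections. We avoid this by recovering the full bound, with the same constant, at each step.

\begin{teorema}[Structure]\label{teoSTRUCT}
Let $c_1=\varepsilon/200$. Let $M$ be a list of $n$ vectors in $\F^r$ with
\[
3\leq r\leq c_1h,\qquad|n-r-q|\leq c_1h,\qquad\beta(M)\leq c_1h/q .
\]
Then all but at most $2\beta(M)n/r$ vectors of $M$ represent distinct points of one normal rational curve.
\end{teorema}

\begin{IEEEproof}
Write $\beta=\beta(M)$. By Corollary \ref{corEXTRA}, it is enough to find a curve for which $a\geq0.9q$ and $sr/n\leq0.4$. For $r=3$ it is given by Proposition \ref{propPLANE}. Let $r\geq4$ and assume the theorem for $r-1$.

By Proposition \ref{propBASIC}(ii) there is a nonzero $v\in M$ with $\beta(M/v)\leq\beta$. The difference $n-r$ is the same for $M/v$. So $M/v$ has $s_1\leq2\beta n/(r-1)$ extra vectors with respect to some curve. Delete from $M$ these vectors, the vector $v$, and the vector with parameter $\infty$ if there is one. In suitable coordinates, and up to scalars, the remaining list is
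\[
N=\bigl((1,z,\ldots,z^{r-2},\psi(z))\bigr)_{z\in A},
\]
for a set $A\subseteq\F$ and a function $\psi:A\to\F$. A random $r$-subset of $M$ contains a deleted vector with probability at most
\begin{equation}\label{eqDEL}
(s_1+2)r/n\leq3\beta+2r/n\leq0.1 .
\end{equation}
Hence $\beta(N)\leq2\beta$.

Let $j=r-3$, and call a $j$-subset $S\subseteq A$ \emph{good} if $\beta(N/S)\leq\varepsilon h/q$. By Proposition \ref{propBASIC}(ii) and Markov's inequality, a random $S$ is good with probability at least $0.99$. Put $\Pi_S(z)=\prod_{w\in S}(z-w)$, and let $J_S$ be the polynomial of degree less than $j$ that agrees with $\psi$ on $S$. Up to scalars, $N/S$ is the list
\[
\bigl((1,\,z,\,(\psi(z)-J_S(z))/\Pi_S(z))\bigr)_{z\in A\setminus S}.
\]
Its size differs from $q$ by at most $c_1h+s_1+3\leq\varepsilon h$.

If $S$ is good, Proposition \ref{propPLANE} puts $0.99q$ of these points on a nonsingular conic. They lie on distinct lines through $(0,0,1)$, so the conic contains that point. Its equation is therefore $\lambda(X_0,X_1)X_2=\kappa(X_0,X_1)$, with $\lambda\neq0$ linear and $\kappa$ quadratic. Put $\lambda_S(z)=\lambda(1,z)$ and $f_S=\lambda_SJ_S+\kappa(1,z)\Pi_S$, so that $\deg f_S\leq r-1$. The equation
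\begin{equation}\label{eqRAT}
\lambda_S(z)\psi(z)=f_S(z)
\end{equation}
holds at $0.99q$ or more points of $A$, \emph{and also at every point of $S$}.

For two good sets $S$ and $S'$, the polynomial $f_S\lambda_{S'}-f_{S'}\lambda_S$ has degree at most $r$ and at least $0.98q$ roots, so it is zero. Thus the rational function $\rho=f_S/\lambda_S$ does not depend on the good set $S$. Let $E$ be the set of $z\in A$ at which $\rho$ has a pole or differs from $\psi$. By (\ref{eqRAT}), $|E|\leq0.01q+1$, and a good set $S$ contains at most one point of $E$, namely the root of $\lambda_S$.

We claim that $|E|r/n\leq0.3$. This is clear if $r\leq20$. Suppose $r>20$ and $|E|r/n>0.3$. Then $|E|j/|A|>1/4$. As $j/|A|\leq0.01$, there is $E'\subseteq E$ such that $\mu=|E'|j/|A|$ lies between $1/4$ and $0.3$, and then $|E'|\geq25$. For a random $S$, the variable $Z=|S\cap E'|$ satisfies
\[
\Pr[Z\geq2]\geq\mathbb E\binom Z2-2\,\mathbb E\binom Z3
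\geq\frac{24}{25}\cdot\frac{17}{18}\cdot\frac{\mu^2}2-\frac{\mu^3}3>0.02 .
\]
This contradicts the proportion of good sets and proves the claim.

By the claim and (\ref{eqDEL}), at most $0.4n/r$ vectors of $M$ are not indexed by $A\setminus E$. If $\rho$ were a polynomial of degree at most $r-2$, the vectors indexed by $A\setminus E$ would lie in a hyperplane, and we would have $\beta\geq0.6q$. So, writing $\rho=f/\lambda_0$ in lowest terms, either $\lambda_0$ is constant and $\deg f=r-1$, or $\deg\lambda_0=1$ and $\deg f\leq r-1$. In both cases $\lambda_0,z\lambda_0,\ldots,z^{r-2}\lambda_0,f$ is a basis of the polynomials of degree at most $r-1$. Hence the vectors indexed by $A\setminus E$ represent distinct points of a normal rational curve. For this curve $a\geq0.9q$ and $sr/n\leq0.4$, as required.
\end{IEEEproof}

\section{Bounds for the least $P_\ast$}

In the remaining sections,
\[
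r=\min\{k,n-k\}\geq3,\qquad t=n-q-1\geq1,\qquad x=rt/n .
\]
The \emph{list of} $C$ is the list of the columns of a generator matrix of $C$ if $k=r$, and of $C^\perp$ otherwise. It lies in $\F^r$, and its $\beta$ is $\beta(C)$. We need two lemmas, one for each bound.

\begin{lema}\label{lemaUP}
There is an $[n,k]_q$-code with $\beta(C)\leq\frac q{q-1}\min\{1,x\}$. For each $\pp$ with $\sigma\leq1/2$, there is one with
\[
\Delta_\ast(C)\leq\frac{1+\sigma}{1-\sigma}\cdot\frac{\min\{1,x\}}{q-1}\,B .
\]
\end{lema}

\begin{IEEEproof}
Form a list from the $q+1$ vectors $\nu(z)$ and $t$ independent uniform vectors of $\F^r$. For an integer $l$, take a random subset of size $r+l$, and let $i$ be the number of uniform vectors in it. Its rank is maximal unless $i>\max\{l,0\}$. By Markov's inequality this event has probability at most $\min\{1,x\}$. When it occurs, pass to the quotient by the vectors $\nu(z)$ in the subset. We get a uniform $(i-l)\times i$ matrix, and a union bound over kernel vectors shows that its rank fails to be maximal with probability at most $q^{-|l|}/(q-1)$. So the subset fails to have maximal rank with probability at most
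\[
\min\{1,x\}\,q^{-|l|}/(q-1).
\]
If the whole $r\times n$ matrix has rank less than $r$, we enlarge its row space, which lowers the rank of no set of columns. We obtain the list of a random $[n,k]_q$-code, and $l=0$ gives the first claim.

An erased set $R$ contributes to $\Delta_\ast$ only if its complement (for a generator matrix), or $R$ itself (for a parity check matrix), does not have maximal rank. Comparing consecutive binomial terms, the probabilities of $|R|=n-k-l$ and of $|R|=n-k+l$ are at most $\omega^lB$ and $\omega^{-l}B$ for $l\geq0$. Hence the mean of $\Delta_\ast$ is at most $\frac{\min\{1,x\}}{q-1}B\sum_{l\in\mathbb Z}\sigma^{|l|}$.
\end{IEEEproof}

\begin{lema}\label{lemaLOW}
Let $rt\leq c_1h/4$ and $\beta(C)\leq2x$. Then, with respect to some normal rational curve, the list of $C$ has $s\geq t$ extra vectors and $\beta(C)\geq(1-O(x))\,sr/n$.
\end{lema}

\begin{IEEEproof}
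Theorem \ref{teoSTRUCT} applies and gives a curve with $s\leq4t$. The curve has $q+1$ rational points, so $s\geq t$ and $q+1-a=s-t\leq3t$. The second inequality of Corollary \ref{corEXTRA} gives the claim.
\end{IEEEproof}

\begin{teorema}[Bounds for the least $P_\ast$]\label{teoBOUNDS}
There is an absolute constant $c>0$ with the following properties. The minima are over all $[n,k]_q$-codes, and $\sigma\leq1/2$ is assumed in the statements about $P_\ast$.
\begin{itemize}
\item[(a)] If $rt\leq ch$, then
\[
\min_C\beta(C)=(1+O(x))\,x,\qquad
\min_CP_\ast(C)=P^S_\ast+(1+O(x+\sigma))\,\frac{xB}q .
\]
\item[(b)] If $q$ is prime and $\max\{k,n-k\}\geq(1-c)q$, then
\[
\min_C\beta(C)=\Theta(\min\{1,x\}),\qquad
\min_CP_\ast(C)=P^S_\ast+\Theta\Bigl(\min\{1,x\}\,\frac Bq\Bigr).
\]
\end{itemize}
\end{teorema}

\begin{IEEEproof}
Take $c=c_1/4$. The upper bounds are in Lemma \ref{lemaUP}. By Proposition \ref{propBASIC}(iii), and since $\delta_{\ast,1}\geq1-1/q$, it remains to bound $\beta$ from below. Let $M$ be the list of a code that minimizes $\beta$. Item (a) follows from Lemma \ref{lemaLOW}.

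For (b), suppose first that $n-r\geq(1+c)q$. For an independent $(r-2)$-set $S$, the $m=n-r+2$ vectors of $M/S$ fall into $q+1$ one-dimensional subspaces. By convexity, a random pair of them is dependent with probability at least $(\frac m{q+1}-1)/(m-1)=\Omega(1/q)$. So $\beta(M)=\Omega(1)$ by Proposition \ref{propBASIC}(ii).

Otherwise $|n-r-q|\leq cq$. Put $r'=\min\{r,\lfloor c_1q\rfloor\}$ and $n'=n-r+r'$. We may assume $\beta(M)\leq c_1$. Choose a set $S$ of size $r-r'$ with $\beta(M/S)\leq\beta(M)$. The list $M/S$ has at least $n'-q-1$ extra vectors with respect to any curve, so Theorem \ref{teoSTRUCT} gives
\[
\beta(M)\geq\frac{(n'-q-1)\,r'}{2n'} .
\]
If $r'=r$, this is $x/2$. If $r'<r$, then $n'-q-1\geq c_1q/2$ and it is $\Omega(1)$.
\end{IEEEproof}

The computation in Lemma \ref{lemaUP}, with all the columns uniform, shows that a random code has mean excess $O(B/q)$ when $\sigma\leq1/2$. So, under the hypotheses of (b), no code improves on this by more than a constant factor once $t\geq n/r$. When $r$ is proportional to $q$, a bounded number of coordinates beyond $q+1$ is enough for that.

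\section{$P_\ast$ and AMDS codes}\label{AMDS}

We now ask whether the codes that are optimal for small $\pp$ remain optimal when $\pp$ grows. The answer depends on the length.

\subsection{Expressions for the least $P_{\mathrm{amb}}$ and $P_{\mathrm{dec}}$ at length $q+2$}

For $\alpha\in\F$, the \emph{Roth--Lempel code} $RL_r(\alpha)$ \cite{RL} is the $[q+2,r]_q$-code generated by the matrix with columns
\[
\nu(z)\quad(z\in\PL)\qquad\text{and}\qquad v_\alpha=(0,\ldots,0,1,\alpha).
\]
Up to scalars, the $v_\alpha$ are the tangent vectors in $\spn{2\infty}$. For an $(r-1)$-set $T\subseteq\PL$, apply $v_\alpha$ to the form that vanishes on $T$. This shows that $v_\alpha\in\spn T$ exactly when $T\subseteq\F$ and the elements of $T$ add up to $\alpha$.

The number of such sets is known \cite{LW}. Let $p_0$ be the characteristic, and put $b=\binom{q/p_0}{(r-1)/p_0}$ if $p_0$ divides $r-1$, and $b=0$ otherwise. The number is
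\begin{equation}\label{eqNQ}
N_q(r)=\frac1q\left(\binom q{r-1}-b\right)
\end{equation}
for $\alpha\neq0$, and it is $N_q(r)+b$ for $\alpha=0$. Both values follow from the identity $\prod_{z\in\F}(1+\chi(z)X)=(1+X^{p_0})^{q/p_0}$ for nontrivial additive characters $\chi$.

\begin{teorema}\label{teoEXACT}
There is an absolute constant $c>0$ such that, for $n=q+2$, $3\leq r\leq ch$ and every $0<\pp<1$,
\[
\min_CP_\ast(C)=P^S_\ast+\delta_{\ast,1}\,N_q(r)\,\pp^{\,n-k}(1-\pp)^k .
\]
A code $C$ attains the minimum if and only if $C$ (when $k=r$) or $C^\perp$ (when $n-k=r$) is monomially equivalent to some $RL_r(\alpha)$, where $\alpha\neq0$ is required if $p_0$ divides $r-1$.
\end{teorema}

\begin{IEEEproof}
Any $r+1$ columns of $RL_r(\alpha)$ include $r$ points of the curve, so they have rank $r$. Any $r-1$ columns are independent, by (\ref{eqGCD}) applied to $2\infty$ and a set of $r-2$ points. So equality holds in Proposition \ref{propBASIC}(iii) for these codes and their duals. It is therefore enough to prove that the codes in the statement are exactly those that minimize $\beta$.

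Let $C$ minimize $\beta$. Here $t=1$ and $x=r/n$, so Lemmas \ref{lemaUP} and \ref{lemaLOW} give $(1-O(x))s\leq q/(q-1)$. For small $c$ this forces $s=1$. The list of $C$ then consists of a whole normal rational curve and one vector $v$, and it has $\binom{q+1}{r-1}\pi(v)$ dependent $r$-sets, where $A=\PL$. We show that $v$ is tangent. This will finish the proof, by the count above and because $\mathrm{PGL}_2(\F)$ acts transitively on the curve.

Put $j=r-3$. By (\ref{eqNQ}) and the minimality of $C$,
\[
\pi(v)\leq\pi_0:=\frac1q\binom q{r-1}\Big/\binom{q+1}{r-1}=\frac{q-1-j}{q(q+1)} .
\]
If $v$ is not outer, then $\pi(v)\geq(r-1)/(q+1)>\pi_0$. So $v$ is outer. Suppose that it is not tangent. If $j=0$, then $\pi(v)=1/q>\pi_0$, a contradiction. Let $j\geq1$ and $i=\lceil j/2\rceil$, so that $i+1\leq r/2$.

We first bound the probability that $v_l$ is dead for some $l\leq i$. If this happens, then $v\in\spn{S_l+w}$ for some $w\in S_l$, and $v\notin\spn{S_l}$. By (\ref{eqGCD}), among the divisors $D$ of degree at most $r/2$ with $v\in\spn D$ there is a smallest one, $D_v$, which depends only on $v$. We have $D_v\leq S_l+w$ and $D_v\not\leq S_l$, so $D_v\geq2w$. Since $v$ is not tangent, $D_v$ contains another point. Thus $D_v$ has at least two distinct points, and all its points lie in $S_i$. This has probability at most $i(i-1)/(q(q+1))\leq j^2/q^2$.

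For the other $j-i\leq j/2$ steps we use the first statement of Lemma \ref{lemaONE}. Since $j\leq q/100$, we get
\[
\theta(v)\leq\frac{j^2}{q^2}+\frac{j}{2(q+1-j)}\leq0.6\,\frac jq .
\]
On the other hand, (\ref{eqPI}) with $a=q+1$, together with $\pi(v)\leq\pi_0$, gives
\begin{align*}
1-\theta(v)&\leq\frac{(q-1-j)(q+1-j)(q-j)}{q(q+1)(q-1-2j)}
=\Bigl(1-\frac j{q+1}\Bigr)\Bigl(1+\frac{j(j+1)}{q(q-1-2j)}\Bigr)\\
&\leq1-\frac j{q+1}+\frac{3j^2}{q^2}\leq1-0.9\,\frac jq .
\end{align*}
The two estimates are incompatible, so $v$ is tangent.
\end{IEEEproof}

In particular, for these parameters the least value of $A^1_{n-k}$ among AMDS codes is exactly $N_q(r)$.

\subsection{Behavior of $P_\ast$ for longer AMDS codes}

The codes of Lemma \ref{lemaUP} have small $\beta$, but nothing was asked of their minimum distance. At low rates, a small $\beta$ and the AMDS property exclude each other.

\begin{teorema}\label{teoAMDS}
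There is an absolute constant $c_2>0$ such that every $[q+1+t,k]_q$-code with $5\leq k\leq c_2h$, $6\leq t\leq c_2h$ and $d_1\geq n-k$ has $\beta(C)>c_2h/q$.
\end{teorema}

\begin{IEEEproof}
Suppose $\beta(C)\leq c_2h/q$. By Theorem \ref{teoSTRUCT}, the list of $C$ consists of the points of a normal rational curve with parameters in a set $A$, and $s$ extra vectors, where $6\leq t\leq s\leq c_2h$. Since $d_1\geq n-k$, a hyperplane contains at most $k$ vectors of the list. Hence a subspace of dimension $i<k$ contains at most $i+1$ of them. It follows that at most one extra vector is not outer, and that among the five or more outer vectors there are four independent ones.

These four points are the vertices of a tetrahedron. If each of its six edges met the curve over $\overline{\mathbb F}_q$, we would have six distinct points of the curve in a subspace of dimension four, which is impossible for $k\geq5$. So two vectors of the list span a line $\ell$ that misses the curve over $\overline{\mathbb F}_q$.

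In dimension at least six, the divisors $D$ of degree two for which $\spn D$ meets $\ell$ involve at most four points altogether. Indeed, let $D\neq D'$ be two of them. By (\ref{eqGCD}) their spans meet $\ell$ in different points, so $\ell\subseteq\spn{\operatorname{lcm}(D,D')}$. By (\ref{eqGCD}) again, any other such divisor is contained in $\operatorname{lcm}(D,D')$. If we project from a point of $A$ that is not one of those points, the image of $\ell$ is a line that still misses the curve. Repeating this, we find $S\subseteq A$, with $|S|=k-5$, such that the image of $\ell$ in $\F^k/\spn S$ misses the curve. The annihilator of this image is a three-dimensional space $W$ of binary quartics with no common zero.

Put $A'=A\setminus S$. No nonzero form of $W$ has four distinct roots in $A'$, for it would give a hyperplane containing $(k-5)+2+4$ vectors of the list. Let $N$ be the list of the evaluations on $W$ at the points of $A'$, a list in dimension three. Each dependent triple of $N$ is the set of roots in $A'$ of a nonzero form of $W$. The fourth root of that form is rational, and it is either outside $A'$ or a repeated root. We count these forms up to scalars.

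At most $s+k$ rational points are outside $A'$, and each is a root of $q+1$ forms. A point $z$ is a repeated root of just one form, unless every form of $W$ that vanishes at $z$ does so doubly. In that case $z$ is a ramification point of $f/g$, where $f,g$ are any two fixed coprime forms in $W\otimes\overline{\mathbb F}_q$. This map has degree four, so it is separable and has at most six ramification points. Hence $N$ has at most $(q+1)(s+k+7)$ dependent triples, and $\beta(N)=O(c_2h/q)$. Also, the size of $N$ is $q+O(c_2h)$.

For small $c_2$, Proposition \ref{propPLANE} shows that $N$ represents at least $0.99q$ distinct points of a conic. By B\'ezout's theorem, the map from the projective line to the plane given by $W$ has that conic as its image, and it has degree two onto it. Such a map takes at most $(q+3)/2$ values on $\PL$, a contradiction.
\end{IEEEproof}

\begin{cor}\label{corCROSS}
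There is an absolute constant $c>0$ such that the following holds for $n=q+1+t$ with $k\geq5$, $6\leq t\leq2\sqrt q-2$ and $kt\leq ch$.
\begin{itemize}
\item[(a)] For $\pp$ sufficiently small, every optimal code is AMDS.
\item[(b)] If $\sigma\leq1/2$, for instance if $\pp=1/3$, every AMDS code $C$ satisfies
\[
\Delta_\ast(C)\geq\Omega\Bigl(\frac h{kt}\Bigr)\min_{C'}\Delta_\ast(C'),
\]
and it is not optimal.
\end{itemize}
In particular, no $[n,k]_q$-code is optimal at all $0<\pp<1/2$.
\end{cor}

\begin{IEEEproof}
There is an elliptic curve over $\F$ with at least $q+\lfloor2\sqrt q\rfloor>n$ rational points \cite{wat}. Take the functions whose only pole is at one of these points, with order at most $k$, and evaluate them at $n$ other points. This gives an $[n,k]_q$-code with $d_1\geq n-k$. There is no MDS code, by Theorem \ref{teoAMDS}. As $\pp\to0$, the probability $P_\ast(C)$ has exact order $\pp^{d_1}$, so (a) follows as in \cite[Section V]{LF}.

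For (b), Theorem \ref{teoAMDS} and Proposition \ref{propBASIC}(iii) give $\Delta_\ast(C)=\Omega(hB/q^2)$, while Lemma \ref{lemaUP} gives a code with excess $O(ktB/q^2)$. The ratio exceeds one when $c$ is small. Finally, $\pp=1/3$ gives $\sigma=2(n-k)/(kq)\leq1/2$.
\end{IEEEproof}

\section{Conclusion}

For large odd $q$ and $3\leq\min\{k,n-k\}\leq ch$, we found the optimal linear erasure codes of length $q+2$ and the asymptotic value of the least excess at the next lengths. At low rates we also found parameters for which maximizing the minimum distance is necessary for small $\pp$ and is harmful for moderate $\pp$. The restriction to high or low rates comes from Proposition \ref{propPLANE}, which needs nearly $q$ points in the plane. The restriction to odd $q$ cannot simply be dropped, since hyperovals give MDS $[q+2,3]_q$-codes for even $q$. It remains open whether Roth--Lempel codes or their duals are optimal at length $q+2$ for intermediate rates, and which codes are exactly optimal at length $q+3$.

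\end{document}
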